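# A NOTE ON THE ROLE OF SCORE MATCHING AMONG CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Unnormalized densities are often fitted by score matching, a squared loss on the gradient of the log-density. We study losses that are convex in the log-density and continuous in the observation. Among those that depend on the model only near the observation, we show that weighted score matching is, up to a model-independent term, the only one always minimized by the true log-density among unnormalized models. This holds in every dimension, without differentiability of the loss or a bound on the number of derivatives it uses. We then drop locality and consider twice continuously differentiable convex proper scoring rules on the torus. Such a rule controls the mean square error of the gradient if and only if it is a positive multiple of score matching plus another such rule, and none controls second derivatives. If it is translation invariant, it splits uniquely into weighted score matching and a convex rule of lower order.

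Two things are commonly asked of a loss function: its expectation should be minimized by the object one wants to learn, and it should be convex in the model. In regression these requests leave essentially no freedom. Caponnetto [2] proved that a convex loss on $\mathbb R$ whose target is the conditional mean for every distribution must be the squared loss.

We ask the same question when the object to be learned is the distribution of the observations. The model is a smooth function $f$ on an open set $X\subseteq\mathbb R^d$, meant to approximate the log-density, and the loss $V(f,x)$ is charged when $x$ is observed. Convexity in $f$ says precisely that the empirical risk is convex in the natural parameter of every exponential family. If the true density is $e^f$, the price of using $f+\varphi$ is the *excess loss*

$$D_V(f,\varphi)=\int\big(V(f+\varphi,x)-V(f,x)\big)e^{f(x)}\,dx. \tag{1}$$

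A standard way to avoid normalizing constants is Hyvärinen's *score matching* [8], with its weighted versions [4, 9, 17]. Call *weight* a continuous field $A(x)$ of symmetric positive semidefinite matrices whose distributional divergence is continuous, and put

$$V^A(f,\cdot)=\tfrac12\nabla f\cdot A\nabla f+\operatorname{div}(A\nabla f). \tag{2}$$

This loss is convex in $f$. For compactly supported $\varphi$, integration by parts gives

$$D_{V^A}(f,\varphi)=\tfrac12\int\nabla\varphi\cdot A\nabla\varphi\;e^f. \tag{3}$$

Thus $V^A$ is a squared loss for the *score* $\nabla f$, written so that the true score need not be observed.

Many other losses have the same target. For instance, in the spirit of [10], put $w_f=\Delta f+|\nabla f|^2$. Then

$$V(f,\cdot)=\tfrac12w_f^2-\Delta w_f\qquad\text{has}\qquad D_V(f,\varphi)=\tfrac12\int(w_{f+\varphi}-w_f)^2e^f. \tag{4}$$

Parry, Dawid and Lauritzen [13] described the smooth local proper losses on the line and found that they exist in every even order. See also [5] for order two, [12] for several variables, and the survey [19]. There are also convex losses that are not local. With $\kappa$ an even probability density, examples are

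$$\log\!\int\! e^f-f(x),\qquad \int\!\kappa(x-y)\log\big(1+e^{f(y)-f(x)}\big)dy,\qquad \int\!\kappa(x-y)e^{(f(y)-f(x))/2}dy. \tag{5}$$

These correspond to maximum likelihood, conditional noise-contrastive estimation [3] and minimum probability flow [18].

Our aim is to show that convexity singles out (2). Theorem 1 classifies the local convex losses. Theorem 2 shows that, on the torus, a smooth convex rule can control the score only by containing (2) as a summand. We know of no earlier result of either kind. The closest in spirit are [2] and the theorem of Painsky and Wornell [11] that, for binary outcomes, the logarithmic loss dominates the smooth proper losses that are convex in the probability.

We begin with the local problem. A *loss* is a map $V:C^\infty(X)\times X\to\mathbb R$ with $V(f,\cdot)$ continuous for every $f$. It is *convex* if every $V(\cdot,x)$ is convex. It is *local* if $V(f,x)=V(g,x)$ whenever $f=g$ near $x$. For a local loss, (1) is well defined when $\varphi\in C_c^\infty(X)$. To avoid conditions on the tails, fix any smooth probability density $e^{f_0}$ and use only the log-densities in

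$$\mathcal F=\Big\{f\in f_0+C_c^\infty(X):\ \int e^f=1\Big\}.$$

**Corollary 1.** *A local convex loss satisfies $D_V(f,\varphi)\ge0$ for all $f\in\mathcal F$ and $\varphi\in C_c^\infty(X)$ if and only if $V(f,x)=V^A(f,x)+c(x)$ for a weight $A$ and a continuous function $c$.*

This follows from a stronger statement, in which competing models are normalized and an arbitrary penalty $R$, independent of the data, is allowed.

**Theorem 1.** *Let $V$ be a local convex loss and $R:\mathcal F\to\mathbb R$ any function. Assume that*

$$D_V(f,g-f)+R(g)-R(f)\ge0\qquad\text{for all }f,g\in\mathcal F. \tag{6}$$

*Then there are a weight $A$ and a continuous function $U(x,t)$, convex in $t$, such that*

$$V(f,x)=V^A(f,x)+U(x,f(x)). \tag{7}$$

The term $U$ accounts for maximum likelihood and for noise-contrastive estimation [7]. So, whatever the penalty, derivatives of the model can enter only through (2).

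*Proof.* We use the following fact [15, Theorem 10.7]: a real function on $\mathbb R^N\times X$ that is convex in the first variable and continuous in the second is jointly continuous.

*Step 1: the order is locally finite.* We adapt Peetre's argument for linear operators [14]. Let $Z_m(x)$ be the space of smooth functions whose derivatives of order at most $m$ vanish at $x$. If $V(\cdot,x)$ is bounded above on $Z_m(x)$, then it is invariant under addition of $Z_m(x)$. Indeed, for $\varphi\in Z_m(x)$,

$$V(f+\varphi,x)\le(1-\varepsilon)V\big(f/(1-\varepsilon),x\big)+\varepsilon V(\varphi/\varepsilon,x).$$

Letting $\varepsilon\to0$ gives $V(f+\varphi,x)\le V(f,x)$, and the reverse inequality follows by symmetry.

Fix $x_0$. We claim that this invariance holds, for some $m$, at all points of a punctured neighborhood of $x_0$. Otherwise there are distinct points $x_n\to x_0$, $x_n\neq x_0$, and functions $\varphi_n\in Z_n(x_n)$ with $V(\varphi_n,x_n)\ge n$. Cutting off $\varphi_n$ at a small radius $r$ around $x_n$ leaves this value unchanged and gives a function of $C^n$ norm $O(r)$. Choose the radii so that the supports are disjoint and these norms are at most $2^{-n}$. The sum is a smooth function $\varphi$ with $V(\varphi,x_n)\ge n$, contradicting continuity at $x_0$.

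The invariance extends to $x_0$. If $\varphi\in Z_m(x_0)$, its Taylor polynomial $T_x$ of degree $m$ at $x$ tends to zero as $x\to x_0$. We can then pass to the limit in $V(f+\varphi,x)=V(f+T_x,x)$ by the fact quoted above.

Consequently, near $x_0$,

$$V(f,x)=v(x,jf(x)),\qquad jf=(\partial^\alpha f)_{|\alpha|\le m},$$

where we may take $m\geq 2$, and $v(x,z)$ is jointly continuous and convex in $z$.

*Step 2: a closed form.* Let $f$ be smooth, let $K\subset X$ be a closed ball with $\int_Ke^f<1$, and let $a,b$ be smooth functions supported in its interior. Put $f_{s,t}=\log(e^f+sa+tb)$. We show that

$$\Big(\int V(f_{s,t},x)\,a\,dx\Big)ds+\Big(\int V(f_{s,t},x)\,b\,dx\Big)dt \tag{8}$$

has a primitive near $(0,0)$.

There is $g\in\mathcal F$ equal to $f$ on $K$. To see this, take $g_1\in f_0+C_c^\infty(X)$ equal to $f$ on $K$. Take a nonnegative $\theta\in C_c^\infty(X)$ that vanishes on $K$ and satisfies $\int_{\{\theta=0\}}e^{g_1}<1$. By the intermediate value theorem, $g_1+\lambda\theta\in\mathcal F$ for some real $\lambda$.

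Choose test functions $a',b'$, with disjoint supports outside $K$, such that $a+a'$ and $b+b'$ have integral zero. For small $s,t$, the density $p_{s,t}=e^g+s(a+a')+t(b+b')$ has its logarithm in $\mathcal F$. Set

$$I(p,h)=\int\big(V(h,x)-V(f_0,x)\big)p\,dx+R(h).$$

By (6), the function $H(s,t)=I(p_{s,t},\log p_{s,t})$ is the minimum over $(s',t')$ of the affine functions $(s,t)\mapsto I(p_{s,t},\log p_{s',t'})$. As in Savage's representation [16], $H$ is therefore concave, with these slopes as supergradients. The slopes are continuous by Step 1, so they are the gradient of $H$. By locality, $dH$ differs from (8) by a form $\alpha(s)\,ds+\beta(t)\,dt$, which proves the assertion.

Applying this with $f_{s,t}$ in place of $f$, we see that (8) has zero integral around every rectangle on which $e^f+sa+tb$ is positive and has mass less than one on $K$.

*Step 3: regularization.* For a polynomial $h$ of degree at most $m$ and a small $\tau\in\mathbb R^d$, put

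$$v^{h,\tau}(x,z)=e^{h(x)}\,v\big(x+\tau,\;z+jh(x)\big).$$

This function is convex in $z$. Its form (8) is the form of $v$ for the translates of $e^{f+h}$, $ae^h$ and $be^h$.

Average $v^{h,\tau}$ against a smooth compactly supported probability density in $(h,\tau)$. The substitution $x'=x+\tau$, $z'=z+jh(x)$ shows that the average $\tilde v$ is smooth in $(x,z)$, for $x$ in a slightly smaller neighborhood of $x_0$. It is convex in $z$, and it tends to $v$ locally uniformly as the density concentrates at the origin.

For a given $f\in C^\infty(\mathbb R^d)$, the mass condition of Step 2 holds on small balls, uniformly in $(h,\tau)$. Hence (8) is closed for $\tilde v$ when $a,b$ have small support. Write $v_\alpha=\partial\tilde v/\partial z_\alpha$ and $v_{\alpha\beta}=\partial^2\tilde v/\partial z_\alpha\partial z_\beta$, evaluated at $(x,jf(x))$. Take $a=e^f\psi$ and $b=e^f\varphi$, and equate the mixed derivatives at $(0,0)$. This shows that $e^f\sum v_\alpha\partial^\alpha$ is formally self-adjoint, which is the classical Helmholtz condition:

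$$e^f\sum_\alpha v_\alpha\,\partial^\alpha\varphi=\sum_\alpha(-\partial)^\alpha\big(e^fv_\alpha\varphi\big)\qquad\text{for all }f,\varphi. \tag{9}$$

*Step 4: the order is at most two.* Let $n$ be the largest $|\alpha|$ with $v_\alpha\not\equiv0$, and let $\ell$ be the largest $|\alpha|$ with $v_{\alpha\alpha}\not\equiv0$. Each is set to zero if there is no such $\alpha$. The Hessian $(v_{\alpha\beta})$ is positive semidefinite, so $v_{\alpha\beta}=0$ whenever $|\alpha|>\ell$. For such $\alpha$, the coefficient $v_\alpha$ depends on $x$ only.

We claim that $2\ell\le n$. Take $\varphi=1$ in (9), and differentiate the resulting identity with respect to $f$ in a direction $\psi$. We get

$$\sum_{|\alpha|\ge1}(-\partial)^\alpha\Big(e^fv_\alpha\psi+e^f\sum_\beta v_{\alpha\beta}\,\partial^\beta\psi\Big)=0\qquad\text{for all }\psi.$$

If $2\ell>n$, the terms of order $2\ell$ in $\psi$ give

$$\sum_{|\alpha|=|\beta|=\ell}v_{\alpha\beta}\,\xi^\alpha\xi^\beta=0\qquad\text{for all }\xi\in\mathbb R^d.$$

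The vectors $(\xi^\alpha)_{|\alpha|=\ell}$ span the space on which this block of the Hessian acts. Being semidefinite, the block must vanish, contrary to the definition of $\ell$.

If $n=0$, then $\tilde v$ has the form (7) with $A=0$. Suppose $n\ge1$, and put $S_r=\sum_{|\alpha|=r}v_\alpha\xi^\alpha$. The terms of order $n$ in (9) give $S_n=(-1)^nS_n$, so $n$ is even. Since $n>\ell$, the polynomial $S_n$ does not depend on $f$. The terms of order $n-1$ give

$$2S_{n-1}=\sum_i\partial_{x_i}\partial_{\xi_i}S_n+\nabla f\cdot\nabla_\xi S_n. \tag{10}$$

If $n\ge4$, then $n-1>\ell$, so $S_{n-1}$ does not depend on $f$ either. As $\nabla f(x)$ is arbitrary, (10) forces $\nabla_\xi S_n=0$, a contradiction.

Hence $n=2$. Writing $S_2=\xi\cdot A(x)\xi$ with $A$ symmetric, equation (10) becomes $S_1=(\operatorname{div}A+A\nabla f)\cdot\xi$. Integrating in the derivative variables,

$$\tilde v(x,jf)=\operatorname{tr}(A\nabla^2f)+\operatorname{div}A\cdot\nabla f+\tfrac12\nabla f\cdot A\nabla f+U(x,f). \tag{11}$$

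The coefficients $A$, $\operatorname{div}A$ and $U$ in (11) are finite linear combinations of values of $\tilde v$. They therefore converge locally uniformly as $\tilde v\to v$. Thus $v$ also has the form (11), with continuous coefficients and with the divergence taken in the sense of distributions. The coefficients are determined by $V$, so the local representations agree on overlaps. Convexity of $V$ gives $A\succeq0$ and the convexity of $U$ in $t$. □

*Proof of Corollary 1.* Sufficiency is (3). For necessity, apply Theorem 1 with $R=0$. Suppose that $U(x_0,t+s)<U(x_0,t)$ for some $x_0,t,s$. As in Step 2, choose $f\in\mathcal F$ with $f(x_0)=t$. Let $0\le\varphi\le1$ be a nonzero bump supported close to $x_0$. By continuity and convexity of $U$, there is $\eta>0$ such that

$$D_V(f,\varepsilon s\varphi)\le O(\varepsilon^2)-\varepsilon\eta\int\varphi\, e^f.$$

This is negative for small $\varepsilon>0$, a contradiction. So $U$ does not depend on $t$. □

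We now drop locality. From here on $X=(\mathbb R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure. By a *convex rule* we mean a convex loss with the following three properties.

- It depends only on the normalized density: $V(f+c,\cdot)=V(f,\cdot)$ for constants $c$.
- It is proper: $D_V(f,\varphi)\ge0$ for all smooth $f,\varphi$.
- It is twice continuously differentiable as a map $C^\infty(X)\to C(X)$. That is, the directional derivatives $V'_f(\varphi)$ and $V''_f(\varphi,\chi)$ exist in $C(X)$ and are jointly continuous in their arguments.

The losses (5) are convex rules, and so is $V^A$ for constant $A$. We say that $V$ *controls the score at* $f$ if $D_V(f,\varphi_n)\to0$ implies $\int|\nabla\varphi_n|^2e^f\to0$. We say that it is *translation invariant* if $V(f(\cdot+\tau),x)=V(f,x+\tau)$ for all $f,x,\tau$. Write $|\varphi|_\infty$ for the supremum norm and $\hat\varphi(k)$ for the Fourier coefficients.

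**Theorem 2.** *Let $V$ be a convex rule on the torus.*

*(a) $V$ controls the score at some $f$ if and only if $V-cV^{\mathrm{Id}}$ is a convex rule for some $c>0$. In that case it controls the score at every $f$.*

*(b) For every $f$ there is $C$ such that, for all $\varphi$,*

$$D_V(f,\varphi)\le Ce^{4|\varphi|_\infty}\Big(\sum_k|k|\,|\hat\varphi(k)|\Big)^2 .$$

*In particular there are $\varphi_n$ with $D_V(f,\varphi_n)\to0$ and $\int|\nabla^2\varphi_n|^2e^f\to\infty$.*

*(c) If $V$ is translation invariant, there is a unique constant matrix $A\succeq0$ such that $W=V-V^A$ is a convex rule of lower order, in the following sense: for every $f$ and $\varepsilon>0$ there is $C$ such that, for all $\varphi$,*

$$D_W(f,\varphi)\le e^{4|\varphi|_\infty}\int\big(\varepsilon|\nabla\varphi|^2+C\varphi^2\big)e^f. \tag{12}$$

*Moreover $D_V(f,\varphi)\le C_f\,e^{4|\varphi|_\infty}\int|\nabla\varphi|^2e^f$, with $C_f$ independent of $\varphi$.*

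The loss (4) violates (b), so convexity cannot be omitted. Part (c) is analogous to the extraction of the diffusion part of a Dirichlet form [6], with convexity replacing the Markov property.

The proof rests on a commutator identity. Properness gives

$$\int V'_f(\varphi)\,e^f=0\qquad\text{for all }f,\varphi. \tag{13}$$

Conversely, (13) and convexity imply properness. Define

$$B_f(\varphi,\chi)=\int V''_f(\varphi,\chi)\,e^f,\qquad \Gamma_f(\psi;\varphi,\chi)=\int\psi\,V''_f(\varphi,\chi)\,e^f.$$

Differentiating (13) in $f$ gives $B_f(\varphi,\psi)=-\int\psi V'_f(\varphi)e^f$. Differentiating once more, in the direction $\chi$,

$$\partial_\chi B_f(\varphi,\psi)=B_f(\varphi,\chi\psi)-\Gamma_f(\psi;\varphi,\chi). \tag{14}$$

The left side is symmetric in $\varphi$ and $\psi$. Therefore

$$B_f(\varphi,\chi\psi)-B_f(\chi\varphi,\psi)=\Gamma_f(\psi;\varphi,\chi)-\Gamma_f(\varphi;\psi,\chi). \tag{15}$$

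Extend all these forms multilinearly to complex functions, and put $\|u\|_f^2=B_f(u,\bar u)$. This defines a continuous seminorm on smooth functions, which vanishes on constants. By convexity, $V''_f$ is positive semidefinite at each point $x$. The Cauchy–Schwarz inequality, first at each point and then in the integral, gives

$$|\Gamma_f(\psi;\varphi,\chi)|\le\|\varphi\|_f\Big(\int|\psi|^2\,V''_f(\chi,\bar\chi)\,e^f\Big)^{1/2}. \tag{16}$$

**Lemma 1.** *Let $f,g,\varphi$ be real and $u,\chi$ complex smooth functions, with $|\chi|=1$. Then*

$$\big|\,\|\chi u\|_f-\|u\|_f\big|\le\Big(\int|u|^2V''_f(\chi,\bar\chi)\,e^f\Big)^{1/2}, \tag{17}$$

$$\|e^{i\varphi}u\|_f\le\|u\|_f+\Big(\int|u|^2V''_f(\varphi,\varphi)\,e^f\Big)^{1/2}, \tag{18}$$

$$\big|\,\|u\|_f-\|e^{(f-g)/2}u\|_g\big|\le K\Big(\int|u|^2e^f\Big)^{1/2}, \tag{19}$$

$$D_V(f,\varphi)\le\tfrac12e^{4|\varphi|_\infty}\|\varphi\|_f^2, \tag{20}$$

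*where $K$ depends only on $V$, $f$ and $g$.*

*Proof.* In (15) take $\varphi=u$ and $\psi=\overline{\chi u}$. The left side is $\|u\|_f^2-\|\chi u\|_f^2$. By (16), the right side has modulus at most $\|u\|_f+\|\chi u\|_f$ times the right side of (17). This proves (17).

Apply (17) $n$ times with $\chi=e^{i\varphi/n}$. Since $V''_f(1,\cdot)=0$ and $n(\chi-1)\to i\varphi$ smoothly, we have $n^2V''_f(\chi,\bar\chi)\to V''_f(\varphi,\varphi)$ uniformly. This proves (18).

For (19), put

$$h=f-g,\qquad f_t=g+th,\qquad u_t=e^{(1-t)h/2}u,\qquad E(t)=\|u_t\|_{f_t}^2.$$

By (14),

$$E'=\tfrac12\big(B_{f_t}(u_t,h\bar u_t)-B_{f_t}(hu_t,\bar u_t)\big)-\Gamma_{f_t}(\bar u_t;u_t,h).$$

The first term is purely imaginary, so $E'=-\operatorname{Re}\Gamma_{f_t}(\bar u_t;u_t,h)$. Now $|u_t|^2e^{f_t}=|u|^2e^f$, and $V''_{f_t}(h,h)$ is bounded on $[0,1]\times X$, say by $4K^2$. Hence (16) gives $|E'|\le2K\sqrt E\,(\int|u|^2e^f)^{1/2}$, and (19) follows by integration.

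For (20), let $r=|\varphi|_\infty$. We first show that

$$\|\varphi^2\|_f\le2r\|\varphi\|_f\qquad\text{for every }f. \tag{21}$$

Take $r'>r$. The triangular wave of period $4r'$ that equals $s$ on $[-r',r']$ has mean zero, and the moduli of its Fourier coefficients sum to $r'$. Convolve it with a smooth even probability density of sufficiently small support, and integrate. This gives an expansion

$$s^2=c_0+\sum_{n\ne0}c_ne^{i\lambda_ns}\quad(|s|\le r),\qquad\sum|\lambda_nc_n|\le2r',$$

which converges together with all derivatives. By (18) with $u=1$, we have $\|e^{i\lambda\varphi}\|_f\le|\lambda|\,\|\varphi\|_f$. Summing and letting $r'\to r$ proves (21).

Now let $G(t)=\|\varphi\|^2_{f+t\varphi}$. By (14), (16) and (21), $|G'|\le3rG$. This is a self-concordance inequality of the kind introduced by Bach [1] for the logistic loss. By Taylor's formula and (13),

$$D_V(f,\varphi)=\int_0^1(1-t)\int V''_{f+t\varphi}(\varphi,\varphi)\,e^f\,dx\,dt\le\int_0^1(1-t)e^{rt}G(t)\,dt\le\tfrac12e^{4r}G(0).\qquad\square$$

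The next lemma turns an integrated inequality at one density into a pointwise inequality at all densities. As in [2], a free parameter is sent to infinity. There it is the output, and here it is a frequency.

**Lemma 2.** *Let $A\succeq0$ be constant. Suppose that for one function $g$ and some $C$,*

$$\int\nabla u\cdot A\nabla\bar u\;e^g\le\|u\|_g^2+C|u|_\infty^2\qquad\text{for all complex smooth }u. \tag{22}$$

*Then $V''_f(\varphi,\varphi)\ge\nabla\varphi\cdot A\nabla\varphi$ pointwise, for all real $f,\varphi$. Whenever this pointwise inequality holds, $V-V^A$ is a convex rule.*

*Proof.* Let $\theta$ be real and smooth, and put $u=\theta e^{i\lambda\varphi}$ and $\tilde u=e^{(f-g)/2}u$. Then

$$\nabla\tilde u\cdot A\nabla\overline{\tilde u}\ \ge\ \lambda^2\theta^2e^{f-g}\,\nabla\varphi\cdot A\nabla\varphi.$$

Apply (22), (19) and (18) in turn. As $\lambda\to+\infty$,

$$\lambda\Big(\int\theta^2\,\nabla\varphi\cdot A\nabla\varphi\,e^f\Big)^{1/2}\le\|\tilde u\|_g+O(1)\le\|u\|_f+O(1)\le\lambda\Big(\int\theta^2V''_f(\varphi,\varphi)\,e^f\Big)^{1/2}+O(1).$$

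Divide by $\lambda$ and pass to the limit. Since $\theta$ is arbitrary and the integrands are continuous, the pointwise inequality follows. It says that $V-V^A$ is convex. Both $V$ and $V^A$ satisfy (13), so their difference is proper. □

*Proof of Theorem 2.* (a) If $V-cV^{\mathrm{Id}}$ is a convex rule, (3) gives $D_V(f,\varphi)\ge\frac c2\int|\nabla\varphi|^2e^f$ for every $f$.

Conversely, suppose that $V$ controls the score at $g$. Then there is $\delta>0$ such that $D_V(g,\psi)\le\delta$ implies $\int|\nabla\psi|^2e^g\le1$. Choose $c\in(0,1]$ with $e^4c/2\le\delta$. By (20), this implication applies to every real $\psi$ with $\|\psi\|_g^2+|\psi|_\infty^2=c$. By homogeneity,

$$c\int|\nabla\psi|^2e^g\le\|\psi\|_g^2+|\psi|_\infty^2\qquad\text{for all real }\psi.$$

Applying this to real and imaginary parts gives (22) with $A=c\,\mathrm{Id}$, and Lemma 2 concludes.

(b) Put $e_k=e^{ik\cdot x}$. By (17),

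$$\|e_{k+l}\|_f\le\|e_k\|_f+\|e_l\|_f. \tag{23}$$

Hence $\|e_k\|_f\le M_f|k|$, where $M_f^2=\sum_j\|e^{ix_j}\|_f^2$. Expanding $\varphi$ in its Fourier series gives $\|\varphi\|_f\le M_f\sum|k||\hat\varphi(k)|$, and (20) gives the bound. For the last assertion take $\varphi_n=n^{-3/2}\cos(nx_1)$.

(c) By invariance, $V''_0(e_k,\bar e_l)$ is a constant multiple of $e_{k-l}$. So $V''_0(e_k,\bar e_k)$ is a constant $b(k)=\|e_k\|_0^2$, and

$$\|u\|_0^2=\sum_kb(k)\,|\hat u(k)|^2. \tag{24}$$

By (23), $\sqrt b$ is subadditive, so the limit

$$N(k)=\lim_{n\to\infty}\frac{\sqrt{b(nk)}}n\le\sqrt{b(k)}$$

exists. It is subadditive, satisfies $N(nk)=|n|N(k)$ for integers $n$, and is at most $M_0|k|$. It therefore extends to a seminorm on $\mathbb R^d$.

Let $w$ be any vector with $|w\cdot\xi|\le N(\xi)$ for all $\xi$. By (24), condition (22) holds with $g=0$ and $A=ww^{\top}$. Apply Lemma 2 and take the supremum over $w$. We get

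$$V''_f(\varphi,\varphi)(x)\ge N(\nabla\varphi(x))^2\qquad\text{for all real }f,\varphi\text{ and all }x. \tag{25}$$

We next show that $N^2$ is a quadratic form. Let

$$Q(\xi)=\inf\{V''_0(\varphi,\varphi)(0):\ \varphi\text{ real},\ \nabla\varphi(0)=\xi\}.$$

Then $\sqrt Q$ is a quotient of a seminorm satisfying the parallelogram law. It satisfies that law as well, so $Q(\xi)=\xi\cdot A\xi$ with $A\succeq0$. By (25), $Q\ge N^2$. Testing with $\varphi=\sin(nk\cdot x)/n$ gives $Q(k)\le b(nk)/n^2$, so $Q\le N^2$ on $\mathbb Z^d$. Homogeneity and continuity give $Q=N^2$ everywhere.

By (25) and Lemma 2, $W=V-V^A$ is a convex rule, and it is translation invariant. Its coefficients in (24) are $b_W(k)=b(k)-k\cdot Ak$, which are $o(|k|^2)$ along each coordinate axis. Inequality (23) for $W$ extends this estimate to all $k$. Thus $b_W(k)\le\varepsilon|k|^2+C_\varepsilon$ for every $\varepsilon>0$. Now (24), (19) with $g=0$, and (20), all applied to $W$, give (12) after renaming $\varepsilon$.

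For uniqueness, suppose that a matrix $A$ has the stated properties. Apply (12) at $f=0$ to $t\cos(nk\cdot x)$, divide by $t^2n^2$, and let first $t\to0$ and then $n\to\infty$. Since $\varepsilon$ is arbitrary, $k\cdot Ak=\lim b(nk)/n^2$, which determines $A$.

Finally, $b(k)\le M_0^2|k|^2$, together with (24) and (19), gives

$$\|\varphi\|_f^2\le C\int\big(|\nabla\varphi|^2+\varphi^2\big)e^f.$$

The left side does not change when a constant is subtracted from $\varphi$, so Poincaré's inequality removes the term $\varphi^2$. The last claim then follows from (20). □
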